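# Sharp Estimation Rates for Data-Dependent Oblique Trees under a Bounded Design Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression forests and the Level Set Forecaster use the training responses twice: to partition the feature space, and to estimate a distribution in each cell. The main theorem of Hasson, Wang, Januschowski and Gasthaus shows that the resulting estimation error vanishes when the number of cells $t$ and the sample size $n$ satisfy $t\ln n/n\to0$. We determine the worst-case order of this error for trees with arbitrary hyperplane cuts, in fixed dimension, when the features have a bounded density on the cube. However the tree is selected, its mean Kolmogorov error is $O(\sqrt{t/n})$ and its mean squared Kolmogorov error is $O(t\ln(en/t)/n)$. If the density is also bounded below and each leaf holds at least $k$ observations, the latter is $O(1/k)$. All three orders are optimal, and the first and third are those of trees that never see the responses. We also give polynomial rates for arbitrary disjoint convex cells.

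## 1 Introduction

A common way to produce a probabilistic forecast is to group the training data into cells and report the empirical distribution of the cell that contains the query. Quantile regression forests (QRFs) [18] and the Level Set Forecaster (LSF) [14] both work this way. Because the cells are fitted to the responses, they can also fit the noise.

The main theorem of Hasson et al. [14, Theorem 4] controls this effect for a generalized tree with $t_n$ cells, trained on $a_n$ points. Besides regularity conditions, it assumes that $t_n\ln a_n/a_n\to0$ in probability, that the number of possible partitions is suitably bounded, and that the approximation error vanishes. It concludes mean square consistency, without a rate.

The logarithm comes from counting. Each cut can be placed in polynomially many ways, and each is charged for that freedom. We show that when the features have a bounded density, the right charge is a constant per cut. Our contributions, all in fixed dimension and under this assumption, are as follows.

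- We bound the estimation error of all oblique trees simultaneously, with the supremum over response levels inside the average (Theorem 1). No continuity, honesty, balance or particular splitting criterion is needed. If the density is also bounded below, a minimum leaf size $k$ gives mean squared error $O(1/k)$ for every $1\le k\le n$.
- We give polynomial rates for arbitrary convex cells, with no counting assumption (Theorem 2).
- We prove matching lower bounds for every part of Theorem 1, and for Theorem 2 outside dimension three (Theorem 3).

There are two main steps. First, the approximate positions and shapes of $t$ disjoint convex cells of volume about $1/t$ can be encoded in $O(t)$ bits, however thin the cells are. Second, once these are known, a further $O(t\ln(2/\delta))$ bits determine the leaf of all but an $O(\delta)$ fraction of the sample, even if leaves have many facets.

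## 2 Related Work

The counting method is due to Lugosi and Nobel [17] and Nobel [19]; see also [13, Chapter 13]. It underlies [21] and [14]. For trees it gives a complexity of order $t\ln n$, and logarithmic factors likewise appear in the rates for oblique trees in [4]. For general convex partitions, counting one separating hyperplane per pair of cells gives $t^2\ln n$.

Bounds in terms of the leaf size $k$ have been proved cell by cell. Wager and Walther [24] obtain uniform errors of order $k^{-1/2}$ times logarithmic factors for balanced axis-parallel trees. Bettinger, Portier and Saumard [1] obtain a stochastic error of order $\sqrt{v\ln n/k}$ for cells from a class of VC dimension $v$. These are stronger norms than ours, but the bounds require $k/\ln n\to\infty$, and for oblique leaves $v$ grows with the depth. The QRF theorem of [9] uses leaves larger than $\sqrt n$.

The logarithm is known to disappear if the cuts do not use the responses being averaged, as in honest trees [2, 23], or if they are restricted to dyadic midpoints [6]. To our knowledge, the rates of Theorem 1 are new for freely placed oblique cuts. The order $t\ln(en/t)/n$ is familiar from one-dimensional piecewise constant regression [10].

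We borrow the Kleitman–Winston method for counting independent sets [15], an $L^2$ overlap estimate in the style of Córdoba [5], Fredman's bound on set maxima (see [11], and [16] for paths in spanning trees), and Dudley's random subsampling argument [7]. Theorem 2 extends the classical rates for a single convex set [3, 8], and its lower bound uses the cap construction of [20, 8].

## 3 Tree Estimators of Conditional Distributions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be IID copies of $(X,Y)\in[0,1]^d\times\mathbb R$, with law $P$ and empirical measure $P_n$. For $A\subset[0,1]^d$, write $|A|$ for its volume, $P(A)=P(A\times\mathbb R)$, and
$$A_y=A\times(-\infty,y],\qquad A^y=A\times(y,\infty).$$
With the convention $0/0=0$, define
$$\hat F_A(y)=\frac{P_n(A_y)}{P_n(A)},\qquad F_A(y)=\frac{P(A_y)}{P(A)},\qquad \operatorname{err}(A)=\sup_y|\hat F_A(y)-F_A(y)|.$$
The *estimation errors* of a family $\pi$ of disjoint cells are
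$$\operatorname{Err}_q(\pi)=\sum_{A\in\pi}P(A)\operatorname{err}(A)^q,\qquad q=1,2.$$

An *oblique tree* is a binary tree with an open or closed halfspace at each internal node. A point goes left if it belongs to that halfspace. The leaves partition the cube into convex sets, and CART trees are a special case. We consider three classes:

- $\Pi_t$ consists of the partitions whose cells are unions of leaves of one oblique tree with at most $t$ leaves. It contains the LSF bins of any forecaster that is constant on those leaves.
- $\Pi^{(k)}$ consists of the leaf partitions of oblique trees with at least $k$ sample points in every leaf.
- $\mathcal C_t$ consists of the families of at most $t$ disjoint convex subsets of the cube. They need not cover it.

**Assumption 1.** $X$ has a density $f$ on $[0,1]^d$, and for some $M\ge1$:

(a) $f\le M$;

(b) $f\ge1/M$.

Part (b) is used only where stated. Nothing is assumed about the law of $Y$ given $X$. Positive constants $c,C$ depend only on $d$ and $M$, and may change between occurrences. Suprema over trees are measurable after completion; for $\mathcal C_t$ we use outer expectation.

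## 4 Rates of Convergence

**Theorem 1 (Main Theorem).** *Under Assumption 1a the following hold.*

*(a) For every $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\operatorname{Err}_1(\pi)\le C\sqrt{\frac{t+\tau}{n}}\qquad\text{for all }t\ge1\text{ and all }\pi\in\Pi_t.$$

*(b) For $1\le t\le n$,*
$$\mathbb E\sup_{\pi\in\Pi_t}\operatorname{Err}_2(\pi)\le C\,\frac{t\ln(en/t)}{n}.$$

*(c) If Assumption 1b also holds, then for $1\le k\le n$,*
$$\mathbb E\sup_{\pi\in\Pi^{(k)}}\operatorname{Err}_2(\pi)\le\frac Ck.$$

To compare with [14], let $\hat\eta(y|x)$ be an average of identically distributed tree estimates $\hat F_{A(x)}(y)$, where $A(x)$ is the cell containing $x$. Each tree uses $a_n$ points, drawn without replacement and independently of the data. Let $X$ be an independent query and $F(y|x)=P(Y\le y|X=x)$. For $I\subset\mathbb R$, put
$$b_n(I)=\mathbb E\sup_{y\in I}|F_{A(X)}(y)-F(y|X)|^2.$$
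The approximation hypothesis of [14] is $\sup_y b_n(\{y\})\to0$.

**Corollary 1.** *Under Assumption 1a, for every $I$,*
$$\mathbb E\sup_{y\in I}|\hat\eta(y|X)-F(y|X)|^2\le2b_n(I)+r_n,$$
*where $r_n$ does not depend on $I$. If the partitions lie in $\Pi_{t_n}$ and $t_n/a_n\to0$ in probability, then $r_n\to0$. If they lie in $\Pi^{(k_n)}$ and Assumption 1b holds, then $r_n\le C/k_n$.*

*Proof.* By convexity we may take $r_n=2\,\mathbb E\operatorname{Err}_2$ for one tree. Apply Theorem 1(a) with $\operatorname{Err}_2\le\operatorname{Err}_1\le1$, or Theorem 1(c). □

For example, suppose that Assumption 1 holds, that $F(y|\cdot)$ is Lipschitz uniformly in $y$, and that the leaves satisfy $\mathbb E\operatorname{diam}(A(X))^2=O((k_n/a_n)^{2/d})$. Then a minimum leaf size $k_n\asymp a_n^{2/(d+2)}$ gives the usual minimax order $a_n^{-2/(d+2)}$, with no logarithm and no sample splitting.

Without the tree structure we have the following.

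**Theorem 2.** *Under Assumption 1a, for $1\le t\le n$,*
$$\mathbb E\sup_{\pi\in\mathcal C_t}\operatorname{Err}_1(\pi)\le C\begin{cases}\sqrt{t/n},&d\le2,\\ \sqrt{t/n}\,\ln(en/t),&d=3,\\ (t/n)^{2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 3.** *Let $(X,Y)$ be uniform on $[0,1]^{d+1}$, and let $1\le t,k\le n$.*

*(a) Some fixed $\pi\in\Pi_t\cap\mathcal C_t$ has $\mathbb E\operatorname{Err}_1(\pi)\ge c\sqrt{t/n}$.*

*(b) If $t\ge3$, then $\mathbb E\sup_{\Pi_t}\operatorname{Err}_2\ge c\,t\ln(en/t)/n$.*

*(c) Some $\pi\in\Pi^{(k)}$ that depends only on the features has $\mathbb E\operatorname{Err}_2(\pi)\ge1/(8k)$.*

*(d) If $d\ge4$, then $\mathbb E\sup_{\mathcal C_t}\operatorname{Err}_1\ge c\,(t/n)^{2/(d+1)}$.*

By part (d), convexity and disjointness alone cannot give Theorem 1.

## 5 Conclusion

For a design density bounded above and below, letting an oblique tree see the responses changes its worst-case estimation error at a given minimum leaf size by at most a constant factor.

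The constant depends on $d$ and $M$. The theorem of [14] also covers partitions and designs outside our assumptions, and we do not address the approximation error. We leave open the logarithm in Theorem 2 for $d=3$, and whether Theorem 3(d) holds for convex cells that cover the cube.

## A Counting Packings of Convex Sets

### A.1 Every convex set has a frame

For an ellipsoid $E$, let $\lambda E$ be its dilation about its center. The triangle inequality in the norm defined by $E$ gives
$$E'\subset\lambda E,\ \mu\ge1\quad\Longrightarrow\quad\mu E'\subset2\lambda\mu E.\tag{1}$$
Call two nondegenerate ellipsoids *close* if each lies in twice the other. Fix a maximal family of ellipsoids in the cube of which no two are close. Its members are *frames*, and we put $E^*=8dE$. A *packing* is a set of frames with disjoint interiors.

We use John's theorem: every convex body $D$ contains an ellipsoid $J$ with $D\subset dJ$.

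**Lemma 1.** *There is a constant $b=b(d)$ such that, for $0<\lambda\le1$:*

*(a) every convex $A\subset[0,1]^d$ of positive volume has a frame $E_A$ with $E_A\subset\bar A\subset E_A^*$;*

*(b) a convex body $D$ contains at most $(2/\lambda)^C$ frames of volume at least $\lambda|D|$;*

*(c) for each frame $E$, at most $(2/\lambda)^b$ frames $E'$ satisfy $|E|/2\le|E'|\le2|E|$ and $|E\cap E'|\ge\lambda|E|$.*

*Proof.* (a) Let $J$ be the John ellipsoid of $\bar A$. By maximality some frame $E$ is close to $\frac12J$. Then $E\subset J$, and $dJ\subset8dE$ by (1).

(b) After an affine map, $D$ lies in the unit ball $\mathbb B$ and has volume at least $c$. The frames in question have the form $z+T\mathbb B$ with $|z|,\|T\|\le1$, and all their semi-axes are at least $c\lambda$. Two of them with $|z-z'|+\|T-T'\|\le c\lambda$ would be close. A volume bound in $\mathbb R^{d+d^2}$ finishes the proof.

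(c) Map $E'$ to the unit ball. By John's theorem, $E\cap E'$ contains a ball of radius $c\lambda$. Dilating this ball and using (1) gives $E'\subset(C/\lambda)E$. Now apply (b) to $D=(C/\lambda)E$. □

We fix one choice of $E_A$ for each $A$. The frames of disjoint convex sets are distinct and form a packing.

### A.2 There are few packings

**Lemma 2.** *Let $s\ge1$ be an integer and $0<v\le1/s$. At most $(2/(sv))^{Cs}$ packings consist of at most $s$ frames, each of volume at least $v$.*

*Proof.* First consider only the finitely many frames with volume in $[v,2v)$. Join two of them if their interiors meet, so that packings are independent sets.

*Large families have a vertex of large degree.* Take any family of at least $u/v$ such frames. By Cauchy–Schwarz on the cube,
$$\sum_{E,E'}|E\cap E'|=\int\Big(\sum_E1_E\Big)^2\ge\Big(\sum_E|E|\Big)^2\ge u\sum_E|E|.$$
So some $E$ has $\sum_{E'}|E\cap E'|\ge u|E|$. For large $u$, choose $\lambda$ with $(2/\lambda)^b=u/2$. By Lemma 1(c), overlaps of size at least $\lambda|E|$ contribute at most $u|E|/2$. Hence $E$ has at least $u/(2\lambda)$ neighbors in the family. This is at least $u^{1+\gamma}$, where $\gamma=1/(2b)$, once $u$ exceeds a constant $C_0\ge1$.

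*Encoding a packing.* Put $u_0=C_0(sv)^{-2/\gamma}$. While more than $u_0/v$ vertices remain, take one of maximum degree in the remaining graph, breaking ties in a fixed order. Ask whether it belongs to the packing. If not, delete it. If so, delete it and its neighbors.

Let $u_i=2^iu_0$. Phase $i$ consists of the steps at which the number of remaining vertices lies in $(u_i/v,2u_i/v]$. It has at most $2u_i/v$ questions. Each positive answer deletes at least $u_i^{1+\gamma}$ vertices, so there are at most $2u_i^{-\gamma}/v$ positive answers. Their positions in each phase determine the run.

We use $\sum_{j\le q}\binom Nj\le(eN/q)^q$, valid for real $0<q\le N$. The logarithm of the number of runs is at most
$$\sum_{i\ge0}\frac{2u_i^{-\gamma}}v\ln(eu_i^{1+\gamma})\le\frac{Cu_0^{-\gamma/2}}v\le Cs.$$
The rest of the packing lies among the remaining vertices and has at most $(eu_0/(sv))^s$ choices. This proves the bound for one volume class.

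*All volumes.* Suppose that $s_j$ frames have volume in $[2^jv,2^{j+1}v)$. Disjointness gives $s_j2^jv\le1$, so the logarithm of the number of choices for this class is at most
$$Cs_j\ln\frac2{s_j2^jv}\le Cs_j\ln\frac2{sv}+Cs2^{-j}.$$
Sum over $j$. There are at most $1+\log_2(1/v)$ classes, hence at most $2^{s+1}/v\le(2/(sv))^{Cs}$ vectors $(s_j)$. □

## B Proofs

Put $H_s=s\ln(en/s)$. For $1\le s\le n$ it is increasing in $s$, and $\ln(en)\le H_s\le n$.

Let $\beta=\max(d-1,1)/2$. We use Bronshtein's bound ([3]; [22, Corollary 2.7.9]) in the following affinely invariant form. For each frame $E$ and $0<\varepsilon\le1$ there are at most $\exp(C\varepsilon^{-\beta})$ pairs $L\subset U$ with $|U\setminus L|\le\varepsilon|E|$, such that every convex subset of $E^*$ lies between the two sets of some pair. For $d=1$ this is elementary. We fix these pairs and call them *$\varepsilon$-brackets*.

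### B.1 Typical samples

Call a frame *visible* if its volume is at least $(8d)^{-d}/n$. Convex sets of volume at least $1/n$ have visible frames.

**Lemma 3.** *With probability at least $1-Cn^{-6}$, the following hold for all $1\le s\le n$.*

*(T1) Any at most $s$ disjoint convex sets of total volume $V$ contain at most $C(nV+H_s)$ sample points.*

*(T2) For any packing of at most $s$ visible frames and any $r\ge1$, at most $C(n/r+H_s)$ sample points lie in $r$ or more of the sets $E^*$.*

*(T3) For any such packing, any dyadic $\varepsilon\in[1/(2n),1]$, and any choice of $\varepsilon$-brackets $(L_E,U_E)$, the union of the sets $U_E\setminus L_E$ contains at most $C(\varepsilon n\sum|E|+s\varepsilon^{-\beta}+H_s)$ sample points.*

We call such a sample *typical*.

*Proof.* A fixed set $W$ contains at least $r$ sample points with probability at most $(eMn|W|/r)^r$. Consider a fixed family of at most $e^h$ sets, where $h\ge\ln(en)$. It follows that, with probability at least $1-n^{-10}$, each of its members $W$ contains at most $C(n|W|+h)$ points.

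By Lemma 2 there are at most $e^{CH_s}$ packings of at most $s$ visible frames. The set covered $r$ or more times by their dilations has volume at most $C\sum|E|/r$, and only integers $r\le s$ matter. This gives (T2). The case $r=1$ gives (T1) for sets of volume at least $1/n$. Including the choices of brackets gives (T3). We have used $O(n\ln(en))$ families.

It remains to show that $s$ disjoint convex sets, each of volume less than $1/n$, contain at most $CH_s$ points.

A sample point lies within distance $\eta$ of the affine hull of at most $d$ specified others with probability at most $C\eta$. Take $\eta=n^{-d-11}$. Outside an event of probability $Cn^{-10}$, every $d+1$ sample points then span a simplex of volume at least $\eta^d/d!$. Convex sets of smaller volume contain at most $d$ points each.

The other sets have frames with volume in $[2^{-j}/n,2^{1-j}/n)$ for some $1\le j\le C\ln(en)$. By Lemma 2, the number of packings of $m\le n$ frames from class $j$ is at most $\exp(C(jm+H_m))$. Their dilations have total volume at most $Cm2^{-j}/n$. For $r\ge Cm$, they therefore contain at least $r$ points with probability at most $2^{-jr}$. Take $r=C'(m+H_m/j)$ with $C'$ large. The union bound is then at most $n^{-10}$ for each pair $(j,m)$.

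Finally, suppose that $s_j$ of our sets belong to class $j$, and put $H_0=0$. Since $s_j\ln(s/s_j)\le js_j+se^{-j}$,
$$\sum_j\Big(s_j+\frac{H_{s_j}}j\Big)\le\sum_j\big(2s_j+s_j\ln(en/s)+se^{-j}\big)\le CH_s.\qquad\square$$

### B.2 Trees have short approximate descriptions

The next lemma is Fredman's bound on set maxima. We include the proof.

**Lemma 4.** *Fix at most $q$ nonempty subsets of a set with at most $t$ elements. As the linear order on that set varies, the list of their maxima takes at most $\binom{q+t}t$ values.*

*Proof.* Count how often each element occurs in the list. There are at most $\binom{q+t}t$ count vectors. Suppose that two orders give the same counts. Then their lists have the same sum of ranks in the first order. Each entry of the first list has rank at least that of the corresponding entry of the second, so the lists coincide. □

Write $[A]=\{l:X_l\in A\}$.

**Proposition 1.** *Let the sample be typical, $t\le n$, and $H_t/n\le\delta\le1$. There is a collection of at most $(2/\delta)^{Ct}$ families, each consisting of at most $t$ disjoint index sets, with the following property. For every oblique tree with at most $t$ leaves, one family can be indexed as $(B_A)$ by the leaves, adding empty sets if necessary, so that*
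$$\sum_A\#([A]\,\triangle\,B_A)\le C\delta n.$$

*Proof.* Call a leaf *big* if its volume is at least $\delta/t$. The frames of the big leaves are visible. By Lemma 2, they form one of at most $(2/\delta)^{Ct}$ packings. Fix this packing $\mathbf E$, and identify each big leaf with its frame.

*Step 1: a local rule finds most leaves.* The *candidates* of a point $x$ are the $E\in\mathbf E$ with $x\in E^*$. Call $x$ *active* if it has between $1$ and $1/\delta$ candidates. These notions depend only on $\mathbf E$.

Given a tree, any two candidates play a *match* at $x$. Consider the cut at their lowest common ancestor. The winner is the candidate on the same side of this cut as $x$. Label an active point by the candidate that wins all its matches, if there is one. Leave all other points unlabeled.

An active point in a big leaf is labeled by that leaf. By (T1), the leaves that are not big contain at most $C\delta n$ sample points. By (T2), at most $C\delta n$ sample points have too many candidates. So the labeling is correct on all but $C\delta n$ sample points.

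*Step 2: there are few labelings of any $m\ge t$ points.* The active ones among these points play at most $q=\lceil m/\delta^2\rceil$ matches. Let $G$ be the graph on $\mathbf E$ whose edges are the pairs that play. This graph does not depend on the tree.

Given a tree, number its internal nodes so that ancestors have larger numbers than their descendants. Weight each edge of $G$ by the number of the lowest common ancestor of its ends. Record the following data.

1. For each edge, record which end comes first in the left-to-right order of the leaves. By Lemma 4 there are at most $\binom{q+t}t$ possibilities.
2. Record a minimum spanning forest $T$ of $G$. It has fewer than $t$ edges, so there are at most $\binom{q+t}t$ possibilities.
3. For each edge $\alpha$, record the heaviest edge $\psi(\alpha)$ on the path in $T$ between its ends, breaking ties by a fixed order. Given $T$, Lemma 4 allows at most $\binom{q+t}t$ possibilities.

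We claim that $\alpha$ and $\psi(\alpha)$ have the same lowest common ancestor. Minimality of $T$ shows that $\psi(\alpha)$ is no heavier than $\alpha$. Conversely, let $u$ be the ancestor belonging to $\alpha$. Some edge of the path has exactly one end in the left subtree of $u$. Its lowest common ancestor is $u$ or lies above $u$, so it is at least as heavy as $\alpha$. This proves the claim.

Thus all matches assigned by $\psi$ to a forest edge $\omega$ are decided by one halfspace. Let $q_\omega$ be their number.

4. For each $\omega$, record which points of these matches belong to that halfspace. Halfspaces have VC dimension $d+1$, and $\sum q_\omega\le q$. By Sauer's lemma and the AM–GM inequality, the number of possibilities is at most
$$\prod_\omega(q_\omega+1)^{d+1}\le(1+q/t)^{(d+1)t}.$$

These data decide every match. Hence there are at most $(Cm/(\delta^2t))^{(d+4)t}$ labelings of the $m$ points.

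*Step 3: subsampling.* Take a maximal collection of labelings of the sample that pairwise differ at more than $\delta n$ points. Write its size as $e^{tz}$. Draw $m=t+\lceil2tz/\delta\rceil$ sample indices independently and uniformly. A given pair of labelings agrees on all of them with probability at most $e^{-\delta m}\le e^{-2tz}$. So some draw distinguishes all pairs, and Step 2 gives
$$z\le(d+4)\ln\big(C(1+z)\delta^{-3}\big).$$
Thus $z\le C\ln(2/\delta)$. By maximality, every labeling is within $\delta n$ points of one in the collection. Take the label classes of these labelings as our families, and let $\mathbf E$ vary. □

### B.3 Covering numbers

Let $\Delta(A)=\sup_y|(P_n-P)(A_y)|$. If both $P(A)$ and $P_n(A)$ are positive, then
$$P_n(A)\big(\hat F_A(y)-F_A(y)\big)=(1-F_A(y))(P_n-P)(A_y)-F_A(y)(P_n-P)(A^y).$$
The same identity holds with the two measures interchanged. Therefore
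$$\max\{P_n(A),P(A)\}\,|\hat F_A(y)-F_A(y)|\le|(P_n-P)(A_y)|+|(P_n-P)(A^y)|\le3\Delta(A).\tag{2}$$
This also holds if either mass is zero.

For a family $\mathcal S$ of disjoint cells, $\sum_{A\in\mathcal S}\Delta(A)$ is the supremum of $(P_n-P)g$ over the functions
$$g=\sum_{A\in\mathcal S}\pm1_{A_{y_A}},\qquad y_A\in[-\infty,\infty].\tag{3}$$
We identify $g$ with its vector of sample values in $\{0,\pm1\}^n$. Let $\mathcal G_t$ be the class (3) for the leaves of oblique trees with at most $t$ leaves.

We will use the following *rounding* step. Take at most $s$ disjoint index sets of total size at most $N$, and sort each by response. A threshold selects an initial segment. Round its length down to a multiple of $\lceil\varepsilon N/s\rceil$. This changes at most $\varepsilon N$ coordinates in total. By AM–GM, it leaves at most $(2+2/\varepsilon)^s$ choices of segments and signs.

**Lemma 5.** *On a typical sample, for $t\le n$ and $0<u\le1$, the class $\mathcal G_t$ is covered by $\exp(Ct\ln^2(e/u))$ Euclidean balls of radius $u\sqrt n$.*

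*Proof.* Put $\delta_*=H_t/n$. For $\delta_*\le\delta\le1$, Proposition 1 and rounding give $(2/\delta)^{Ct}$ vectors that approximate every $g$ up to $C\delta n$ coordinates. This suffices when $u^2\ge C\delta_*$.

For smaller $u$, take $\delta=\delta_*$ and list the incorrect coordinates and their values. The logarithm of the total number of vectors in $\mathcal G_t$ is then at most
$$Ct\ln(2/\delta_*)+CH_t\ln(e/\delta_*)\le Ct\ln^2(en/t).$$
In this case $u^2\le C\delta_*\le C\sqrt{t/n}$, so $\ln(en/t)\le C\ln(e/u)$. □

**Lemma 6.** *On a typical sample, let $s\le n$, $0<V\le1$ and $1/n\le\varepsilon\le1$. Consider the class (3) for at most $s$ disjoint convex sets of total volume at most $V$. There are at most*
$$\exp\Big(Cs\big(\ln(2/(\varepsilon V))+\varepsilon^{-\beta}\big)\Big)$$
*vectors in $\{0,\pm1\}^n$ such that each member of the class differs from one of them in at most $C(\varepsilon Vn+s\varepsilon^{-\beta}+H_s)$ coordinates.*

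*Proof.* Round $\varepsilon$ down to a dyadic number. Discard the sets of volume less than $\max(\varepsilon V/s,1/n)$. By (T1) they contain at most $C(\varepsilon Vn+H_s)$ points. By Lemma 2, the frames of the other sets have at most $(2/(\varepsilon V))^{Cs}$ choices.

Replace each remaining set by the lower member of an $\varepsilon$-bracket that contains it. There are at most $\exp(Cs\varepsilon^{-\beta})$ choices, and (T3) bounds the number of points lost. Finally, apply rounding with $N=C(nV+H_s)$, as (T1) permits. □

### B.4 Proof of the Main Theorem (Theorem 1)

Let $\sigma$ be a vector of independent random signs. For a finite set $\mathcal V\subset\mathbb R^n$, put $\mathcal R(\mathcal V)=(\mathbb E_\sigma\max_{v\in\mathcal V}\langle\sigma,v\rangle^2)^{1/2}$. Suppose that all its vectors have norm at most $R$, and let $\mathcal N(r)$ be its Euclidean covering number at radius $r$. The maximal inequality and Dudley's entropy bound [22, Section 2.2] give
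$$\mathcal R(\mathcal V)\le CR\sqrt{1+\ln\#\mathcal V},\qquad\mathcal R(\mathcal V)\le C\int_0^R\sqrt{1+\ln\mathcal N(r)}\,dr.\tag{4}$$
Symmetrization [22, Lemma 2.3.1] gives
$$\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|^2\le4n^{-2}\,\mathbb E\,\mathcal R(\mathcal G)^2.\tag{5}$$
For our classes $\mathcal R\le n$, so atypical samples contribute at most $Cn^{-6}$ to (5).

#### B.4.1 The mean error is $O(\sqrt{t/n})$

Let $\Psi_t=\sup_{\mathcal G_t}(P_n-P)g$. Since $\Delta$ is subadditive over disjoint unions, (2) gives $\operatorname{Err}_1(\pi)\le3\Psi_t$ on $\Pi_t$. For $t\le n$, Lemma 5, (4) and (5) yield
$$\mathbb E\Psi_t\le C\sqrt{t/n}\int_0^1\ln(e/u)\,du+Cn^{-3}\le C\sqrt{t/n}.$$
Changing one observation changes $\Psi_t$ by at most $2/n$. The bounded differences inequality gives
$$\mathbb P\Big(\Psi_t>\mathbb E\Psi_t+\sqrt{2(t+\tau)/n}\Big)\le e^{-t-\tau}.$$
Sum over $t\le n$. For $t>n$ the claim is trivial. This proves (a).

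#### B.4.2 The mean squared error is $O(H_t/n)$

Let $\varphi(a,b)=(a-b)^2/(a+b)$ on $[0,\infty)^2$. This function is convex and positively homogeneous, hence subadditive. It is also 3-Lipschitz in each variable. Define
$$\chi(\mu,\nu)=\sup\sum_A\Big[\varphi\big(\mu(A_{y_A}),\nu(A_{y_A})\big)+\varphi\big(\mu(A^{y_A}),\nu(A^{y_A})\big)\Big].$$
The sum is over the leaves of a tree with at most $t$ leaves, and the supremum is over such trees and all thresholds.

The first inequality in (2), Cauchy–Schwarz and subadditivity give $\operatorname{Err}_2(\pi)\le2\chi(P_n,P)$ on $\Pi_t$. By Jensen's inequality, $\mathbb E\chi(P_n,P)\le\mathbb E\chi(P_n,P_n')$, where $P_n'$ comes from independent observations indexed by $n+1,\dots,2n$.

Condition on the $2n$ observations, and exchange observations $l$ and $n+l$ according to the sign $\sigma_l$. For fixed disjoint index sets $B$, at most $2t$ in number, $n$ times the sum defining $\chi$ equals
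$$Q(\sigma)=\sum_B\frac{\langle(\sigma,-\sigma),1_B\rangle^2}{\#B}.$$
The eigenvalues $\lambda_i$ of this quadratic form lie in $[0,2]$ by Bessel's inequality, and their sum is at most $2t$. Write $Q(\sigma)=\|W\sigma\|^2$, and let $\xi$ be a standard Gaussian vector. Then
$$\mathbb Ee^{Q/8}=\mathbb Ee^{\langle\xi,W\sigma\rangle/2}\le\mathbb Ee^{\|W^\top\xi\|^2/8}=\prod_i(1-\lambda_i/4)^{-1/2}\le e^{t/2}.\tag{6}$$

If the doubled sample is typical, apply Proposition 1 to it with the smallest permitted $\delta$. Split each index set at a response threshold, which can be done in at most $(1+2n/t)^t$ ways. This gives at most $e^{CH_t}$ families, which approximate every family in the definition of $\chi$ up to $CH_t$ memberships.

By the Lipschitz property, $n\chi$ exceeds the largest of their forms $Q$ by at most $CH_t$. By (6), that maximum has expectation at most $CH_t$. On atypical samples use $\chi\le2$. This proves (b).

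#### B.4.3 A minimum leaf size removes the logarithm

Put $t=\lfloor n/k\rfloor$ and $K=n/t\in[k,2k]$. Every tree in $\Pi^{(k)}$ has at most $t$ leaves. Give a leaf the weight $w(A)=(P(A)+1/t)/2$, so that the total weight is at most one. Since $P_n(A)\ge1/(2t)$, inequality (2) gives
$$w(A)\operatorname{err}(A)\le5\Delta(A).\tag{7}$$

Let $\Psi(p)$ be the supremum of $\sum_{A\in\mathcal S}\Delta(A)$ over all trees with at most $t$ leaves and all sets $\mathcal S$ of their leaves with weight at most $p$. Put $a=1/(2+2\beta)$. We claim that
$$\big(\mathbb E\Psi(p)^2\big)^{1/2}\le CK^{-1/2}p^{1/2+a/4},\qquad1/K\le p\le1.\tag{8}$$

We may assume $p\ge1/(2t)$, since otherwise $\mathcal S$ is empty. Then $\mathcal S$ has at most $s=\min(t,\lfloor2pt\rfloor)$ members, and $pt\le s\le2pt$. By Assumption 1b, its volume is at most $V=\min(1,2Mp)$.

Apply Lemma 6 with $\varepsilon=p^a$. Since $p\ge1/K$,
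$$s\varepsilon^{-\beta}\le2p^{1+a}t\,p^{-1/2}\le2p^{1+a}n,\qquad H_s\le2pt\ln(eK^2)\le Cp^{1+a}n.$$
On a typical sample, each function $g$ of the form (3) is therefore within $Cp^{1+a}n$ coordinates of a vector $g'$ from a set of size $\exp(Ct\sqrt p)$. By (T1), both vectors have at most $Cpn$ nonzero coordinates. The first bound in (4) gives
$$\mathcal R(\{g'\})\le C\sqrt{nt}\,p^{3/4}.$$

The differences $g-g'$ have norm at most $C\sqrt n\,p^{(1+a)/2}$. Since $g\in\mathcal G_t$ and there are at most $e^{Ct}$ vectors $g'$, the differences satisfy the covering bound of Lemma 5 with a larger constant. The second bound in (4) gives
$$\mathcal R(\{g-g'\})\le C\sqrt{nt}\,p^{(1+a)/2}\ln(e/p).$$
Together with (5), these two estimates prove (8).

Let $\Lambda$ be the maximum of $\Psi(p)p^{-1/2-a/8}$ over dyadic $p\in[1/K,1]$. By (8),
$$\mathbb E\Lambda^2\le\frac CK\sum_pp^{a/4}\le\frac CK.$$
By monotonicity, $\Psi(p)\le C\Lambda p^{1/2+a/8}$ for all $p\in[1/K,1]$.

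Now take $\pi\in\Pi^{(k)}$. Arrange its leaves in decreasing order of error along $[0,1]$, giving $A$ an interval of length $w(A)$. Let $\phi(p)$ be the error at position $p$, and let $\phi=0$ beyond the last interval.

Suppose that $p\ge1/K$ lies in the interval of $A$. The leaves up to and including $A$ have some total weight $p'\ge p$, and (7) gives $p'\phi(p)\le5\Psi(p')$. Hence $\phi(p)\le C\Lambda p^{-1/2+a/8}$. Since also $\phi\le1$,
$$\operatorname{Err}_2(\pi)\le2\int_0^1\phi(p)^2\,dp\le\frac2K+C\Lambda^2.$$
Take the supremum over $\pi$ and then the expectation. This proves (c). □

### B.5 Proof of Theorem 2

Apply Lemma 6 with $s=t$ and $V=1$, and put $\varepsilon_*=(t/n)^{1/(1+\beta)}$. For $\varepsilon_*\le\varepsilon\le1$, we have $t\varepsilon^{-\beta}+H_t\le C\varepsilon n$. So $\exp(Ct\varepsilon^{-\beta})$ vectors approximate the class up to $C\varepsilon n$ coordinates.

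Expand each $g$ as a telescoping sum of its approximations at dyadic $\varepsilon\in[\varepsilon_*,1]$. Apply the first bound in (4) to each term, and bound the remainder by its $\ell^1$ norm. With (2) and (5), this gives
$$\mathbb E\sup_{\mathcal C_t}\operatorname{Err}_1\le C\varepsilon_*+C\sqrt{t/n}\sum_\varepsilon\varepsilon^{(1-\beta)/2}.$$
The cases $\beta<1$, $\beta=1$ and $\beta>1$ give the three rates. □

### B.6 Proof of Theorem 3

Put $K=n/t$. Every cell of positive volume has $F_A(1/2)=1/2$.

(a) Use $t$ equal slabs. Given that a slab contains $N$ points, Khintchine's inequality shows that its expected error at $y=1/2$ is at least $c/\sqrt{N+1}$. Jensen's inequality gives the lower bound $c/\sqrt{K+1}$.

This also proves (b) and (d) for bounded $K$. In those parts we may therefore assume that $K$ is large.

(b) Divide the cube into $m=\lceil2n/\ln K\rceil$ equal slabs. Call a slab *pure* if it has no observation with $Y>1/2$. This has probability $(1-1/(2m))^n\ge K^{-1/2}$, so the expected number of pure slabs is at least $8t$.

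These events are pairwise negatively correlated. By Chebyshev's inequality, at least $t$ slabs are pure with probability at least $1/2$. A tree with at most $t$ leaves can isolate $\lfloor(t-1)/2\rfloor\ge t/4$ of them. Each has error at least $1/2$, so $\operatorname{Err}_2\ge t/(16m)$ on this event.

(c) Cut along the first coordinate so that every leaf has between $k$ and $2k$ points. Given the features, the mean squared error at $y=1/2$ in each leaf is at least $1/(8k)$.

(d) Place $t$ disjoint balls of volume $c/t$ in the cube. A cap of volume $1/n$ has angular radius of order $K^{-1/(d+1)}$. Each ball therefore contains $m\asymp K^{(d-1)/(d+1)}$ disjoint such caps. For large $K$ they occupy at most half of it.

Fix a ball $A$, and let $N$ be its number of sample points. Let $R$ count the caps that contain exactly one sample point, with that point having $Y>1/2$. Then $R\le m$ and $\mathbb ER\ge m/(2e)$. Removing these caps leaves a convex set $A'$.

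The sums of $1_{\{Y_l\le1/2\}}-1/2$ over $A$ and over $A'$ differ by $R/2$. If $R>0$, one of these two sets therefore has error at least $R/(4N)$, and we select it. If $R=0$, we select $A$.

Since $\mathbb EN\le K$, Markov's inequality gives $\mathbb E[R\,1_{\{N\le4eK\}}]\ge m/(4e)$. The selected set thus has volume at least $c/t$ and expected error at least $cm/K\ge cK^{-2/(d+1)}$. Sum over the balls. □
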